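\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Optimal Sequential Detection of Very Sparse Normal Mean Shifts with a Limited Number of Fixed Linear Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $N$ independent normal streams, $V$ of which shift in mean by a fixed amount $\Delta$ at an unknown time, monitored at an average run length $\gamma$ with $\log\gamma\sim N^\zeta$, $0<\zeta\le1$. Under extreme sparsity the optimal delay is $2\log\gamma/(\Delta^2V)$ to first order. We determine how close to it a stopping rule can come if it sees only the current outputs of $mN$ time-invariant linear filters, such as window sums, and the last $k_1$ observations. Let $V$ range from $1$ to $V_N$, where $V_N\to\infty$ and $V_N(k_1+\log N)=o(\log\gamma)$. For every sequence of integers $m\ge1$, the smallest worst-case ratio to the optimal delay is asymptotically
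\[
\frac{\pi}{2\arctan(2\pi m/\log V_N)}.
\]
The lower bound allows filters that mix the streams. When $m$ is proportional to $\log V_N$, we also find which continuous profiles of ratios above one are attainable across the levels of sparsity. For geometric windows with fixed ratio $r$, the sparsity likelihood stopping rule has worst-case ratio $r$, and the best rule using the same windows has ratio $(1+\sqrt r)/2$.
\end{abstract}

\section{Introduction}

Consider $N$ data streams, an unknown subset $\cN$ of which changes distribution at an unknown time $\nu$. We seek a stopping rule $T$ that reacts quickly to the change and whose average run length (ARL) without a change is at least $\gamma$. Many rules for this problem reduce the past to a few weighted sums per stream and decide from those sums alone. The best length for a sum depends on the unknown number $V=\#\cN$. We ask what delay is possible with a given number of sums, and which weights attain it.

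Lai \cite{Lai95} proposed restricting a likelihood ratio scan to the window sizes
\begin{equation}\label{win}
\cK=\{1,\dots,k_1\}\cup\{\lfloor r^jk_1\rfloor:j\ge1\},\qquad r>1.
\end{equation}
Xie and Siegmund \cite{XS13} combined window sums across streams by a mixture likelihood ratio. Chan \cite{Chan17} used the sizes (\ref{win}) and, for $\log\gamma\sim N^\zeta$, identified domains of sparsity in which the delay is bounded, logarithmic or polynomial in $N$. Gong, Kipnis and Xie \cite{GKX} obtained related results for higher criticism at shorter run lengths.

Huang \cite{Huang} studied the domain of extreme sparsity, $V=o(\log\gamma/\log N)$, and gave the lower bound $2\log\gamma/(\Delta^2V)$ for the delay. Theorem 2(c) of that paper states that the bound is attained by applying the sparsity likelihood (SL) score of \cite{HHCC} to the windows (\ref{win}). In this domain the delay is governed by the geometric part of $\cK$, so the choice of windows affects the leading constant.

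Charts with general weights were studied by Lai \cite{Lai74}. Srivastava and Wu \cite{SW93} showed that an exponentially weighted average is less efficient than CUSUM, and Han et al.\ \cite{HTHW} ran several charts in parallel to cover a range of shifts. Moen \cite{Moen} recently obtained near-optimal delay rates from a moving geometric grid. These works analyze particular designs. We know of no published sharp bound over all weights and all ways of combining the sums.

In this work we obtain such a bound for normal streams under extreme sparsity. It applies to rules that decide from the current outputs of time-invariant linear filters and the last $k_1$ observations. The bound is exact to first order for every number $m\ge1$ of filters per stream. It is attained by the SL score with weights of the form $x^{-1/2}\cos(\omega\log x)$ and $x^{-1/2}\sin(\omega\log x)$ at lag $x$. We also show that for fixed $r$ the constant in Theorem 2(c) of \cite{Huang} is too small by the factor $r$ at the worst $V$. For $r=2$, the ratio to the optimal delay is $2$ for the SL stopping rule, $1.207$ for the best use of the same windows, and $1.075$ for the best choice of equally many filters.

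Section \ref{model} sets out the model and the class of rules. Section \ref{lower} states the lower bound, and Section \ref{upper} constructs rules that attain it. Section \ref{geo} treats geometric windows. The proofs are in the Appendix and use no theorem of \cite{Huang}.

\section{Model and assumption}\label{model}

Let $X^n_t$, $1\le n\le N$, $t\ge1$, be independent, with
\begin{equation}\label{normod}
X^n_t\sim N(\Delta\one_{\{t\ge\nu,\,n\in\cN\}},1)\quad\mbox{for a fixed }\Delta\ne0 .
\end{equation}
We write $P_{\nu,\cN}$ for this law and $P_\infty$ for the law without a change. Then $ARL(T)=E_\infty T$, and the detection delay is
\[
D_N^{(V)}(T)=\sup_{\nu}\max_{\#\cN=V}E_{\nu,\cN}(T-\nu+1\mid T\ge\nu),
\]
the supremum being over finite $\nu$ with $P_\infty(T\ge\nu)>0$. Let $k_1$ and $V_N$ be positive integers, both allowed to depend on $N$. We assume that as $N\to\infty$,
\begin{equation}\label{ass}
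\log\gamma\sim N^\zeta\mbox{ for some }0<\zeta\le1,\qquad V_N\to\infty,\qquad V_N(k_1+\log N)=o(\log\gamma).
\end{equation}
Put
\[
L=\log\gamma,\qquad A=\log V_N,\qquad W=N^2,\qquad d_V=\frac{2L}{\Delta^2V}.
\]
The worst-case delay ratio of $T$ is
\[
R_N(T)=\max_{1\le V\le V_N}D_N^{(V)}(T)/d_V .
\]
To describe each level of sparsity separately, call a continuous function $\varrho:[0,1]\to(1,\infty)$ a \emph{profile}. A sequence of rules \emph{attains} $\varrho$ if
\[
D_N^{(V)}(T)\le[1+o(1)]\,\varrho(A^{-1}\log V)\,d_V\quad\mbox{uniformly in }1\le V\le V_N .
\]

A \emph{filter} is a real array $w=(w^n(i):1\le n\le N,\ i\ge1)$. Its output at time $t$ is
\[
\sum_{n=1}^N\sum_{i=1}^t w^n(i)X^n_{t-i+1},
\]
and we call $i$ the lag. A \emph{rule with $M$ filters} has the form
\begin{equation}\label{class}
T=\inf\{t:(Y_t,\,X_t,\dots,X_{t-k_1+1})\in B_t\},
\end{equation}
where $Y_t$ lists the outputs of $M$ filters, $X_t=(X_t^1,\dots,X_t^N)$, $X_t=0$ for $t\le0$, and the $B_t$ are arbitrary Borel sets. The filters and the sets may depend on $N,\gamma,V_N$ and $\Delta$.

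The class contains scans over a fixed set of windows, with any score, and banks of weighted moving averages. It places no smoothness or decay condition on the weights. It does not cover nonlinear recursions, such as the CUSUM schemes of \cite{Mei10,CWS}, or weights that vary with $t$, as in \cite{Moen}.

\section{Detection delay lower bound}\label{lower}

Define the increasing concave function
\begin{equation}\label{kappa}
\kappa(x)=\frac2\pi\arctan(2\pi x)=\frac1{2\pi}\int_{-\pi x}^{\pi x}\sigma(\omega)\,d\omega\quad(x\ge0),\qquad\mbox{where }\sigma(\omega)=\frac1{\frac14+\omega^2}.
\end{equation}

\begin{thm}\label{thm1}
Assume (\ref{normod}) and (\ref{ass}). Let $m=m_N\ge1$ be integers, and let $T$ be a rule (\ref{class}) with at most $mN$ filters and $ARL(T)\ge\gamma$.

{\rm(a)} We have
\[
\liminf_{N\to\infty}\kappa(m/A)\,R_N(T)\ge1 .
\]

{\rm(b)} If $m/A\to\mu\in(0,\infty)$ and $T$ attains the profile $\varrho$, then
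\begin{equation}\label{budget}
\frac1{2\pi}\int_0^1\tan\Big(\frac{\pi}{2\varrho(v)}\Big)\,dv\le\mu .
\end{equation}
\end{thm}

\medskip
The function $\kappa$ arises as follows. A change that began $d$ steps ago is a step function of length $d$. Indexed by $y=\log d$, the normalized step functions have inner products $e^{-|y-y'|/2}$, and the Fourier transform of this kernel is $\sigma$. On an interval of length $A$, a subspace of dimension $m$ can at best retain the frequencies $|\omega|\le\pi m/A$. Bounding approximation by subspaces through eigenvalues in this way is classical \cite{Ism}.

Two further steps are needed. First, filters that mix streams can serve different subsets $\cN$ at different times. Lemma \ref{lem2} shows that this gains nothing. Second, a rule may concentrate its sensitivity on a few values of $d$ and wait for the change to reach one of them. Average approximation bounds do not exclude this strategy. Lemma \ref{lem3}, a monotonicity property of the eigenvalues of the Brownian covariance, does so at every $m$.

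\section{Optimal detection using log-periodic filters}\label{upper}

We use the SL score with the parameters of \cite{Huang}. Let $f_1(p)=p^{-1}(2-\log p)^{-2}-\frac12$ and $f_2(p)=p^{-1/2}-2$. Fix $\lambda_1>0$, let $\lambda_2=\sqrt{L/\log L}$, and put
\[
\ell(p)=\log[1+\alpha_1f_1(p)+\alpha_2f_2(p)],\qquad
\alpha_1=\frac{\lambda_1\log N}N,\quad \alpha_2=\frac{\lambda_2}{\sqrt{N\log N}}.
\]
For $Z\in\R^N$ write $SL(Z)=\sum_{n=1}^N\ell(2\Phi(-|Z^n|))$, where $\Phi$ is the standard normal distribution function.

Let $\cH$ be a subspace of $\R^W$, whose elements we regard as weights on the lags $1,\dots,W$. Let $\one_d$ be the indicator of $\{1,\dots,d\}$, let $h_d$ be its orthogonal projection on $\cH$, and let $q(d)=\|h_d\|^2$. For $t\ge d$ and $h_d\ne0$ define
\[
Z^n_{t,d}=\frac{\sum_{i\le t}h_d(i)X^n_{t-i+1}}{(\sum_{i\le t}h_d(i)^2)^{1/2}},
\]
with $h_d(i)=0$ for $i>W$. Let $\cD$ consist of $W$ and the integers $\lceil e^{j/A}\rceil\le W$, $j\ge0$. Our stopping rule is
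\begin{equation}\label{TH}
T_\cH=\inf\Big\{t:\max_{d\in\cD,\ d\le t,\ h_d\ne0}SL(Z_{t,d})\ge C\Big\},\qquad C=\log(6\gamma W).
\end{equation}
Each $Z^n_{t,d}$ is a linear combination of the outputs of a basis of $\cH$ applied to stream $n$. Hence $T_\cH$ uses $\dim\cH$ filters per stream.

For an interval $J$ of length $b$ and an integer $m\ge1$, let $\omega_j=(2j-m-1)\pi/b$, $1\le j\le m$. The functions $\one_J(u)\cos\omega_ju$ and $\one_J(u)\sin\omega_ju$ span a space $\Psi$ of dimension $m$, because the frequencies are symmetric about zero. Define
\begin{equation}\label{filters}
\cH(J,m)=\{w_\psi:\psi\in\Psi\},\qquad w_\psi(i)=\int_{i-1}^ix^{-1/2}\psi(\log x)\,dx .
\end{equation}

\begin{thm}\label{thm2}
Assume (\ref{normod}) and (\ref{ass}), and let $m=m_N\ge1$ be integers. For $N$ large, $ARL(T_\cH)\ge\gamma$ for every $\cH$.

{\rm(a)} If $\cH=\cH(J,m)$ with $J=[\log L-A-\sqrt A,\ \log L+\sqrt A]$, then
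\[
\kappa(m/A)\,R_N(T_\cH)\to1 .
\]

{\rm(b)} If $m/A\to\mu\in(0,\infty)$ and the profile $\varrho$ satisfies (\ref{budget}), then $T_\cH$ attains $\varrho$ for some $\cH$ of dimension at most $m$.

In both cases the rule does not depend on $\Delta$ or $V$.
\end{thm}

\medskip
By Theorems \ref{thm1} and \ref{thm2}, the optimal delay is attainable uniformly in $V\le V_N$ with $mN$ filters if and only if $m/\log V_N\to\infty$. At the other extreme, the best ratio with one filter per stream is asymptotically $\frac14\log V_N$, and truncated weights $x^{-1/2}$ attain it.

The resource counted here is the number of linear statistics. We do not claim that the filters (\ref{filters}) can be updated as cheaply as window sums.

\section{Comparison with geometric windows}\label{geo}

Let $Z^n_{st}=(t-s+1)^{-1/2}\sum_{i=s}^tX^n_i$. The stopping rule of \cite{Huang} is
\[
T_{SL}=\inf\Big\{t:\max_{1\le s\le t,\ t-s+1\in\cK}SL(Z_{st})\ge C_\gamma\Big\},
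\]
with $C_\gamma$ chosen so that $ARL(T_{SL})=\gamma$. We say that a rule (\ref{class}) \emph{uses the windows $\cK$} if its filters are $\one_k$, $k\in\cK$, applied to each stream. At times $t<k$ such a filter returns the sum of the available observations.

\begin{thm}\label{thm3}
Assume (\ref{normod}) and (\ref{ass}), and let $r>1$ in (\ref{win}) be fixed.

{\rm(a)} $R_N(T_{SL})\to r$.

{\rm(b)} The infimum of $R_N(T)$, over rules that use the windows $\cK$ and have $ARL(T)\ge\gamma$, tends to $(1+\sqrt r)/2$.
\end{thm}

\medskip
Thus for fixed $r$, Theorem 2(c) of \cite{Huang} fails along some sequences $V$, and no other score or threshold restores it. Its constant is recovered as $r\downarrow1$.

The set $\cK$ has $[1+o(1)]A/\log r$ elements between $d_{V_N}$ and $d_1$. Table \ref{tab} therefore compares Theorem \ref{thm3} with the optimum for $m\sim A/\log r$. Its entries are values of the limiting formulas.

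\begin{table}[ht]
\centering
\caption{Limiting worst-case ratios of the delay to $2\log\gamma/(\Delta^2V)$.}
\label{tab}
\begin{tabular}{l|l|llll}
\hline
Rule & Ratio & $r=2$ & $r=4$ & $r=10$ & $r=100$\\
\hline
$T_{SL}$ & $r$ & 2 & 4 & 10 & 100\\
Best rule using the windows $\cK$ & $(1+\sqrt r)/2$ & 1.207 & 1.500 & 2.081 & 5.500\\
Best rule with equally many filters & $\pi/[2\arctan(2\pi/\log r)]$ & 1.075 & 1.160 & 1.288 & 1.674\\
\hline
\end{tabular}
\end{table}

\appendices

\section{Proof of Theorem \ref{thm1}}

Throughout the proofs, $\delta\in(0,\frac12)$ is fixed, $N$ is large, and $c$ denotes a positive constant that may depend on $\delta$. The $o(1)$ terms are uniform in $V\le V_N$, $\cN$, $\nu$ and the filters. By (\ref{ass}),
\[
d_V/(k_1+\log N)\to\infty,\qquad AV_N=o(N),\qquad Ad_1=o(W).
\]

We shall use the following consequence of the Neyman--Pearson lemma. Suppose that an event of probability at most $2W/\gamma$ is determined by a standard normal vector and by variables independent of it. Shift the vector by a constant of length $\theta$, where $\theta^2\le(2-\delta)L$. Then the probability of the event becomes at most
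\begin{equation}\label{NP}
\Phi\big(\theta+\Phi^{-1}(2W/\gamma)\big)\le e^{-cL},
\end{equation}
because $\Phi^{-1}(2W/\gamma)\sim-\sqrt{2L}$.

Set the weights of the filters of $T$ to zero outside the lags $k_1<i\le W$. Let $\Pi$ be the orthogonal projection of $\R^N\otimes\R^W$ on the span of the resulting arrays. For a set $\cN$ of size $V$ with indicator $\xi\in\R^N$, let
\[
q_\cN(d)=V^{-1}\|\Pi(\xi\otimes\one_d)\|^2 .
\]
Let $\tau(\cN)$ be the least $d\le W$ with $q_\cN(d)\ge(1-\delta)d_V$, or $W$ if there is none.

\begin{lem}\label{lem1}
For a rule (\ref{class}) with finitely or countably many filters and $ARL(T)\ge\gamma$, we have $D_N^{(V)}(T)\ge[1-o(1)]\tau(\cN)$.
\end{lem}

{\sc Proof}. As in \cite{Lai95} and \cite[Lemma 1]{Chan17}, there is $s$ with $P_\infty(T\ge s)>0$ and
\begin{equation}\label{hazard}
P_\infty(T<s+2W\mid T\ge s)\le2W/\gamma .
\end{equation}
Otherwise $P_\infty(T>2Wj)<(1-2W/\gamma)^j$ for all $j\ge1$, which gives $E_\infty T<\gamma$. Let $\nu=s+W$, and let $P^*$ denote probability given $T\ge s$.

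Fix $1\le d<\tau(\cN)$, put $t=\nu+d-1$, and let $F_t$ be the event in (\ref{class}). Since $F_t\subset\{T\le t\}$, we have $P^*_\infty(F_t)\le2W/\gamma$. Index the observations at times $s,\dots,t$ by stream and lag. They form a normal vector $G$ with identity covariance, independent of the earlier observations. Its mean is $0$ under $P^*_\infty$ and $\Delta\,\xi\otimes\one_d$ under $P^*_{\nu,\cN}$.

The event $F_t$ is determined by the earlier observations and $\Pi'G$. Here $\Pi'$ projects on the orthogonal sum of two spaces: the coordinates with lag at most $k_1$, and the span of the filters restricted to $k_1<i\le W+d$. For $w$ in the second space, deleting the lags beyond $W$ preserves $\langle w,\xi\otimes\one_d\rangle$ and does not increase $\|w\|$. Hence
\[
\Delta^2\|\Pi'(\xi\otimes\one_d)\|^2\le\Delta^2V[k_1+q_\cN(d)]\le(2-\delta)L .
\]
By (\ref{NP}), $P^*_{\nu,\cN}(F_t)\le e^{-cL}$. Also $P^*_{\nu,\cN}(T\ge\nu)\ge\frac12$ by (\ref{hazard}). Summing over $d$ gives
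\[
P_{\nu,\cN}(T-\nu+1<\tau(\cN)\mid T\ge\nu)\le2We^{-cL}\to0,
\]
and the lemma follows. \eop

Let $\mathcal P$ be the set of symmetric $W\times W$ matrices $P$ with $0\preceq P\preceq I$ and $\tr P\le m$. Since $\Pi$ has rank at most $mN$, the average $\bar P$ of its $N$ diagonal blocks belongs to $\mathcal P$. Put $\bar q(d)=\langle\one_d,\bar P\one_d\rangle$.

\begin{lem}\label{lem2}
If $A^7\le V\le V_N$, there is a set $\cN$ of size $V$ such that
\[
\sqrt{q_\cN(d)}\le[1+o(1)]\sqrt{\bar q(d)}+o(\sqrt{d_V})\quad\mbox{uniformly in }d\le Ad_V .
\]
\end{lem}

{\sc Proof}. Take $V$ disjoint groups of $n_0=\lfloor N/V\rfloor$ streams. Form $\cN$ by choosing one stream uniformly from each group, independently. Then $\xi=\bar\xi+\chi$, where $\bar\xi=E\xi$ has $\|\bar\xi\|^2=V/n_0$, and $\chi=\sum_{j\le V}\chi_j$. The $\chi_j$ are independent and centered, with $\|\chi_j\|\le1$. Their covariances satisfy $\Sigma_j\preceq n_0^{-1}I_j$, where $I_j$ projects on group $j$. The mean part is negligible, since
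\begin{equation}\label{meanpart}
V^{-1}\|\Pi(\bar\xi\otimes\one_d)\|^2\le Ad_V/n_0=o(d_V).
\end{equation}

Define the symmetric matrix $H=H_d$ by $x^\top Hx=d^{-1}\|\Pi(x\otimes\one_d)\|^2$. Then $0\preceq H\preceq I$ and $\tr H=N\bar q(d)/d$. Moreover $E\chi^\top H\chi\le\tr H/n_0$. The terms $\chi_j^\top H\chi_j$ are independent and lie in $[0,1]$, so their sum has variance at most $V/4$. The terms $2\chi_j^\top H\chi_k$, $j<k$, are uncorrelated, and their sum has variance
\[
4\sum_{j<k}\tr(H\Sigma_kH\Sigma_j)\le2\tr(H^2)/n_0^2\le2N/n_0^2\le8V .
\]
So $\chi^\top H\chi$ has variance at most $17V$. By Chebyshev's inequality,
\begin{equation}\label{cheb}
V^{-1}\|\Pi(\chi\otimes\one_d)\|^2\le\frac N{n_0V}\,\bar q(d)+\frac d{A^2}
\end{equation}
except with probability at most $17A^4/V$.

At most $A^2$ positive multiples of $\lceil d_V/A\rceil$ lie in $[1,Ad_V]$, and $17A^6/V<1$. Hence some $\cN$ satisfies (\ref{cheb}) at all of them. Since $N/(n_0V)\to1$ and $d/A^2\le d_V/A$, (\ref{meanpart}) and (\ref{cheb}) prove the claim at these multiples. Any $d\le Ad_V$ exceeds such a multiple, or zero, by at most $d_V/A$. Both $\sqrt{q_\cN}$ and $\sqrt{\bar q}$ change by at most $\sqrt{|d-d'|}$ between $d$ and $d'$, so the claim holds for all $d\le Ad_V$. \eop

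The function $\bar q$ need not be increasing. The next lemma will allow us to replace it by its running maximum.

\begin{lem}\label{lem3}
Let $a_1,\dots,a_n\ge0$. For $x\in[0,\infty)^n$, let $\Lambda(x)$ be the sum of the $\min(m,n)$ largest eigenvalues of
\[
\Gamma(x)=\big(\sqrt{a_ia_j}\,\min(x_i,x_j)\big)_{i,j\le n}.
\]
Then $\Lambda$ is nondecreasing in each $x_i$.
\end{lem}

{\sc Proof}. If $m\ge n$, then $\Lambda(x)=\sum a_ix_i$. Let $m<n$. By continuity and relabeling, it suffices to show $\partial\Lambda/\partial x_i\ge0$ when all $a_j>0$ and $0=x_0<x_1<\dots<x_n$.

Put $t_j=x_j-x_{j-1}$. Then $\Gamma=BB^\top$, where $B_{kj}=\sqrt{a_kt_j}\,\one_{\{j\le k\}}$. The matrix $B^{-1}$ is bidiagonal, and $(B^\top B)^{-1}$ is tridiagonal with nonzero entries next to the diagonal. Its eigenvalues $0<y_1<\dots<y_n$ are therefore simple. By the three-term recurrence, its unit eigenvectors $v^l$ satisfy
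\begin{equation}\label{poly}
v^l_j=v^l_1\,\pi_{j-1}(y_l),
\end{equation}
where $\pi_{j-1}$ is a polynomial of exact degree $j-1$ that does not depend on $l$. The vectors $u^l=\sqrt{y_l}\,Bv^l$ are orthonormal eigenvectors of $\Gamma$, with eigenvalues $1/y_l$.

Fix $l$ and drop it from the notation. Let $b_j=\sqrt{a_j}\,u_j$ and $s_j=\sum_{k\ge j}b_k$, with $s_{n+1}=0$. The derivative of the simple eigenvalue $1/y$ is
\[
u^\top(\partial\Gamma/\partial x_i)u=b_i^2+2b_is_{i+1}.
\]
The relations $v=\sqrt y\,B^\top u$ and $y\Gamma u=u$ read $v_j=\sqrt{yt_j}\,s_j$ and $y\sum_{j\le k}t_js_j=b_k/a_k$. Hence
\[
\sum_{j\le i}v_j^2=y\sum_{j\le i}t_js_j\Big(s_{i+1}+\sum_{k=j}^ib_k\Big)=\frac{b_is_{i+1}}{a_i}+\sum_{k\le i}u_k^2 .
\]
Summing over $l\le m$, we obtain
\begin{equation}\label{deriv}
\frac{\partial\Lambda}{\partial x_i}\ge2a_i\sum_{l\le m}\sum_{j\le i}\big[(v^l_j)^2-(u^l_j)^2\big].
\end{equation}

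The $n\times i$ matrices $\mathbf V=(v^l_j)$ and $\mathbf U=(u^l_j)$, with rows $l\le n$ and columns $j\le i$, have orthonormal columns. By the Cauchy--Binet formula, $p(S)=(\det\mathbf V_S)^2$ and $p'(S)=(\det\mathbf U_S)^2$ are probability distributions on the sets $S$ of $i$ rows. Under either one, the probability that $l\in S$ is the squared norm of row $l$. Indeed, deleting a row $z$ leaves the Gram determinant $\det(I-z^\top z)=1-\|z\|^2$. So the double sum in (\ref{deriv}) equals $E_pf-E_{p'}f$, where $f(S)=\#(S\cap\{1,\dots,m\})$.

Since $B$ is lower triangular, $\mathbf U=\operatorname{diag}(\sqrt{y_l})\,\mathbf VB_{(i)}^\top$, where $B_{(i)}$ is the leading $i\times i$ block of $B$. Together with (\ref{poly}) this gives
\[
p(S)\propto\prod_{l\in S}(v_1^l)^2\prod_{l<l',\ l,l'\in S}(y_{l'}-y_l)^2,\qquad p'(S)\propto p(S)\prod_{l\in S}y_l .
\]
List each $S$ in increasing order. The sets then form a distributive lattice under coordinatewise minimum and maximum. On it $p(S\vee S')p(S\wedge S')\ge p(S)p(S')$, a standard property of Vandermonde weights (cf.\ \cite{KR}). To verify it, take one pair of coordinates at a time. The factors on the two sides agree unless the corresponding eigenvalues are nested, $\alpha\le\alpha'<\beta'\le\beta$, and in that case
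\[
(\beta-\alpha')(\beta'-\alpha)-(\beta-\alpha)(\beta'-\alpha')=(\alpha'-\alpha)(\beta-\beta')\ge0 .
\]
The FKG inequality \cite{FKG} states that under such a distribution on a finite distributive lattice, an increasing function and a decreasing function have nonpositive covariance. Here $\prod_{l\in S}y_l$ is increasing and $f$ is decreasing. Thus $E_{p'}f\le E_pf$, and the right side of (\ref{deriv}) is nonnegative. \eop

The map $(Uf)(u)=e^{u/2}f(e^u)$ is an isometry from $L^2(0,\infty)$ onto $L^2(\R)$. It sends $z^{-1/2}\one_{(0,z]}$ to $g_{\log z}$, where
\[
g_y(u)=e^{(u-y)/2}\one_{\{u\le y\}} .
\]

\begin{lem}\label{lem4}
There is a finite-rank operator $P$ on $L^2(\R)$, not depending on $\delta$, with $0\preceq P\preceq I$ and $\tr P\le m$, such that
\[
z\,\langle g_{\log z},Pg_{\log z}\rangle\ge(1-2\delta)d_V
\]
whenever $A^7\le V\le V_N$ and $(1+\delta)D_N^{(V)}(T)\le z\le Ad_V$.
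\end{lem}

{\sc Proof}. For $1\le j\le W$, let $x_j$ maximize $\bar q$ over $\{1,\dots,j\}$. Let $(a_j)_{j\le W}$ be a probability vector. The matrix $\sum_ja_j\one_{x_j}\one_{x_j}^\top$ has the same nonzero eigenvalues as $\Gamma(x)$. By Ky Fan's principle \cite{Fan}, for $K\succeq0$ the maximum of $\tr(P'K)$ over $P'\in\mathcal P$ is the sum of the $\min(m,W)$ largest eigenvalues of $K$. Lemma \ref{lem3} now gives
\[
\sum_ja_j\bar q(x_j)\le\Lambda(x_1,\dots,x_W)\le\Lambda(1,\dots,W)=\max_{P'\in\mathcal P}\sum_ja_j\langle\one_j,P'\one_j\rangle .
\]
This holds for every $(a_j)$, and $\mathcal P$ is compact and convex. By the minimax theorem, a single $P'\in\mathcal P$ satisfies
\begin{equation}\label{runmax}
\langle\one_j,P'\one_j\rangle\ge\max_{d\le j}\bar q(d)\quad\mbox{for all }j\le W .
\end{equation}
Identify $\R^W$ with the functions on $(0,W]$ that are constant on each $(i-1,i]$. Extend $P'$ by zero on the orthogonal complement in $L^2(0,\infty)$, and let $P=UP'U^{-1}$.

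Given $V$ and $z$, take $\cN$ from Lemma \ref{lem2}. By Lemma \ref{lem1}, $\tau=\tau(\cN)\le z\le Ad_V<W$. So $q_\cN(\tau)\ge(1-\delta)d_V$, and Lemma \ref{lem2} gives $\bar q(\tau)\ge[1-\delta-o(1)]d_V$. Apply (\ref{runmax}) with $j=\lfloor z\rfloor$. Replacing $\one_j$ by $\one_{(0,z]}$ changes the square root of its left side by at most $1=o(\sqrt{d_V})$. \eop

The last lemma uses the argument of Li and Yau \cite{LY}.

\begin{lem}\label{lem5}
If $P$ has finite rank, $0\preceq P\preceq I$, and $J$ is an interval of length $b$, then
\[
\frac1b\int_J\langle g_y,Pg_y\rangle\,dy\le\kappa(\tr P/b).
\]
\end{lem}

{\sc Proof}. The integral is $\tr(PK)$, where $K=\int_Jg_y\otimes g_y\,dy$ has trace $b$. It therefore equals $\sum_lc_l\theta_l$, where the $\theta_l$ are the nonzero eigenvalues of $K$, $0\le c_l\le1$ and $\sum c_l\le\tr P$. The $\theta_l$ are also eigenvalues of the kernel $\langle g_y,g_{y'}\rangle=e^{-|y-y'|/2}$ on $L^2(J)$, with orthonormal eigenfunctions $\phi_l$. Write $\hat\phi_l(\omega)=\int_J\phi_l(y)e^{-i\omega y}dy$. Then $\theta_l=\frac1{2\pi}\int\sigma|\hat\phi_l|^2$, so
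\[
\tr(PK)=\frac1{2\pi}\int\sigma(\omega)F(\omega)\,d\omega,\qquad F=\sum_lc_l|\hat\phi_l|^2 .
\]
Bessel's inequality gives $F\le b$, and Plancherel's identity gives $\int F\le2\pi\tr P$. Since $\sigma$ decreases in $|\omega|$, the integral is largest when $F=b$ on $|\omega|\le\pi\tr P/b$ and $F=0$ elsewhere. Now use (\ref{kappa}). \eop

{\sc Proof of Theorem \ref{thm1}}. For (a) we need only consider those $N$ with $R_N(T)\le1/\kappa(m/A)$. For them let $\varrho$ be the constant $\max(R_N(T),\frac12)$. Since $1/\kappa(1/A)\sim A/4$, we have $\varrho\le A/3$. For (b) let $\varrho$ be the given profile.

Fix an integer $Q\ge3$. For $v\in[1/Q,1-1/Q]$ put
\[
y=\log L-vA,\qquad z=e^y,\qquad V=\lceil(1+2\delta)\varrho(v)d_1/z\rceil .
\]
Then $\log V=vA+O(\log A)$. So $A^7\le V\le V_N$ and $z\sim(1+2\delta)\varrho(v)d_V$, while $D_N^{(V)}(T)\le[1+o(1)]\varrho(v)d_V$. Thus Lemma \ref{lem4} applies. As $\delta$ is arbitrary,
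\begin{equation}\label{pointwise}
\langle g_y,Pg_y\rangle\ge[1-o(1)]/\varrho(v)\quad\mbox{uniformly in }v\in[1/Q,1-1/Q].
\end{equation}

(a) Apply Lemma \ref{lem5} with $b=(1-2/Q)A$. By (\ref{pointwise}) and the concavity of $\kappa$,
\[
[1-o(1)]/\varrho\le\kappa(m/b)\le\kappa(m/A)/(1-2/Q).
\]
As $Q$ is arbitrary, $\liminf\kappa(m/A)\varrho\ge1$. Since $\kappa<1$, this forces $\varrho=R_N(T)$ for large $N$, and (a) follows.

(b) For $2\le i\le Q-1$, let $J_i$ be the interval of $y$ corresponding to $(i-1)/Q\le v\le i/Q$. Put $P_i=\one_{J_i}P\one_{J_i}$ and $m_i=\tr P_i$, so that $\sum m_i\le m$. If $y\in J_i$ is at distance $x$ from the left end of $J_i$, then $\|g_y-\one_{J_i}g_y\|=e^{-x/2}$. Hence $\langle g_y,Pg_y\rangle\le\langle g_y,P_ig_y\rangle+2e^{-x/2}$. By (\ref{pointwise}) and Lemma \ref{lem5} for $P_i$,
\[
\min_{(i-1)/Q\le v\le i/Q}\frac1{\varrho(v)}\le\kappa(Qm_i/A)+\frac{4Q}A+o(1).
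\]
Let
\begin{equation}\label{phi}
\varphi(v)=\kappa^{-1}(1/\varrho(v))=\frac1{2\pi}\tan\Big(\frac\pi{2\varrho(v)}\Big),
\end{equation}
a continuous positive function. Inverting $\kappa$, summing over $i$ and letting $N\to\infty$ gives
\[
\frac1Q\sum_{i=2}^{Q-1}\ \min_{(i-1)/Q\le v\le i/Q}\varphi(v)\le\mu .
\]
Letting $Q\to\infty$ proves (\ref{budget}). \eop

\section{Proof of Theorem \ref{thm2}}

Both $f_1$ and $f_2$ integrate to zero on $(0,1)$, so $Ee^{SL(Z)}=1$ for standard normal $Z$. By Markov's inequality, each score in (\ref{TH}) reaches $C$ with $P_\infty$-probability at most $1/(6\gamma W)$. There are at most $W$ scores at each time. Hence
\begin{equation}\label{ARL}
P_\infty(T_\cH\le\lceil2\gamma\rceil)\le\tfrac12\qquad\mbox{and}\qquad ARL(T_\cH)>\gamma .
\end{equation}

\begin{lem}\label{lem6}
Let $Z^1,\dots,Z^N$ be independent normal variables with unit variance. Suppose that $V\le V_N$ of them have a common mean whose square is at least $(1+\delta)\Delta^2d_V$, and that the others have mean zero. Then $P(SL(Z)<C)\le e^{-cL}$.
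\end{lem}

{\sc Proof}. Let $p$ be uniform on $(0,1)$, and let $Y=Y_1+Y_2$ with $Y_j=\alpha_jf_j(p)$. Then $EY=0$ and $Y\ge-\frac12$, so
\[
Ee^{-\ell(p)}=1+E\frac{Y^2}{1+Y}\le1+2E\min(Y^2,|Y|)\le1+8E|Y_1|+8E\min(Y_2^2,|Y_2|).
\]
Here $E|Y_1|\le\alpha_1$. Since $|f_2(p)|\le p^{-1/2}$, the last expectation is at most $\alpha_2^2(2+\log\alpha_2^{-2})$. Therefore
\[
0\le N\log Ee^{-\ell(p)}=O(\log N+L/\log L)=o(L).
\]
Fix $\epsilon\in(0,1)$. By Markov's inequality, the variables with mean zero contribute at least $-\epsilon L$ to $SL(Z)$, except with probability $e^{-\epsilon L+o(L)}$.

Next, $e^{\ell(p)}\ge\alpha_1p^{-1}(2-\log p)^{-2}$ and $2\Phi(-|z|)\le e^{-z^2/2}$. These give
\[
\ell(2\Phi(-|z|))\ge(1-\epsilon)z^2/2-2\log N\quad\mbox{for all }z .
\]
Over the $V$ shifted variables, $\sum(Z^n)^2\ge(V^{-1/2}\sum Z^n)^2$. The variable $V^{-1/2}\sum Z^n$ is normal with variance $1$ and squared mean at least $2(1+\delta)L$. So the shifted variables contribute at least $(1-\epsilon)(1+\delta/2)L-2V\log N$, except with probability $e^{-cL}$. Since $V\log N=o(L)$ and $C\sim L$, the lemma follows on taking $\epsilon$ small in terms of $\delta$. \eop

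\begin{lem}\label{lem7}
If $V\le V_N$, $d\in\cD$ and $\min(q(d),q(W))\ge(1+\delta)d_V$, then $D_N^{(V)}(T_\cH)\le d+o(1)$.
\end{lem}

{\sc Proof}. The filters reach back before $\nu$, so we first control the conditioning on $T_\cH\ge\nu$, by the induction used for the Lov\'asz local lemma. Let $G_t=P_\infty(T_\cH>t)$, with $G_t=1$ for $t\le0$, and let $\epsilon=1/(6\gamma)$. The scores at time $t$ depend only on the last $W$ observations. Hence $G_{t-1}-G_t\le\epsilon G_{t-W}$.

Suppose that $G_s\ge(1-2\epsilon)G_{s-1}$ for all $s<t$. Then $G_{t-W}\le2G_{t-1}$, because $(1-2\epsilon)^W\ge\frac12$, and so $G_t\ge(1-2\epsilon)G_{t-1}$. By induction this holds for all $t$. In particular $G_{\nu-1}\ge\frac12G_{\nu-1-W}$. For any event $F$ determined by the observations from time $\nu-W$ on, independence now gives
\begin{equation}\label{cond}
P_{\nu,\cN}(F\mid T_\cH\ge\nu)\le P_{\nu,\cN}(F)\,G_{\nu-1-W}/G_{\nu-1}\le2P_{\nu,\cN}(F).
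\end{equation}

Let $t_j=\nu+d-1+jW$. The vectors $Z_{t_0,d},Z_{t_1,W},Z_{t_2,W},\dots$ use disjoint observations. Since $\langle h_d,\one_d\rangle=\|h_d\|^2$, the coordinates in $\cN$ of the first vector have squared mean at least $\Delta^2q(d)$. For the other vectors the squared mean is $\Delta^2q(W)$. By Lemma \ref{lem6} and (\ref{cond}),
\[
E_{\nu,\cN}(T_\cH-\nu+1\mid T_\cH\ge\nu)\le d+2W\sum_{j\ge0}e^{-(j+1)cL}=d+o(1),
\]
as claimed. \eop

\begin{lem}\label{lem8}
Let $J=[y_0,y_0+b]$ with $e^{y_0+b}\le W$, and let $\cH\supset\cH(J,m)$. If $0<a\le b$ and $y_0+a\le\log d\le\log W$, then
\[
q(d)\ge(1-e^{-a/2})^2e^{-2\pi/b}\,\kappa(m/b)\,\min(d,e^{y_0+b}).
\]
\end{lem}

{\sc Proof}. Let $y=\min(\log d,y_0+b)$, and let $\psi$ be the projection of $g_y$ on $\Psi$. The functions $b^{-1/2}e^{i\omega_ju}\one_J(u)$ are an orthonormal basis of the complexification of $\Psi$, and
\[
\Big|\int_Jg_y(u)e^{-i\omega u}du\Big|^2=\big|1-e^{-(1/2-i\omega)(y-y_0)}\big|^2\sigma(\omega)\ge(1-e^{-a/2})^2\sigma(\omega).
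\]
The intervals of length $2\pi/b$ centered at the $\omega_j$ tile $[-\pi m/b,\pi m/b]$, and $|(\log\sigma)'|\le2$. Therefore
\[
\|\psi\|^2\ge(1-e^{-a/2})^2\,b^{-1}\sum_j\sigma(\omega_j)\ge(1-e^{-a/2})^2e^{-2\pi/b}\kappa(m/b).
\]
A change of variable gives $\langle w_\psi,\one_d\rangle=e^{y/2}\langle\psi,g_y\rangle=e^{y/2}\|\psi\|^2$. The Cauchy--Schwarz inequality on each $(i-1,i]$ gives $\|w_\psi\|\le\|\psi\|$. So $q(d)\ge\langle w_\psi,\one_d\rangle^2/\|w_\psi\|^2\ge e^y\|\psi\|^2$. \eop

{\sc Proof of Theorem \ref{thm2}}. The bound on the ARL is (\ref{ARL}).

(a) Here $b=A+2\sqrt A$, so $\kappa(m/b)\sim\kappa(m/A)$ by concavity. Also $Le^{\sqrt A}\le W$. For each $V$ choose $d\in\cD$ with $d\sim(1+2\delta)d_V/\kappa(m/A)$. Then $\log d=\log L-\log V+O(\log A)$, which lies in $J$ at distance at least $a=\sqrt A/2$ from its left end. Lemma \ref{lem8} gives $\min(q(d),q(W))\ge(1+\delta)d_V$. By Lemma \ref{lem7}, $\limsup\kappa(m/A)R_N(T_\cH)\le1+2\delta$. Let $\delta\to0$ and combine with Theorem \ref{thm1}(a).

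(b) Let $\varphi$ be as in (\ref{phi}), and let $Q=\lfloor A^{1/4}\rfloor$. For $1\le i\le Q$ put
\[
J_i=\Big[\log L-\frac{iA}Q-\sqrt A,\ \log L-\frac{(i-1)A}Q+\sqrt A\Big],\qquad
m_i=\Big\lfloor\frac{m\,\varphi(i/Q)}{\sum_{l=1}^Q\varphi(l/Q)}\Big\rfloor .
\]
The sum $\cH$ of the spaces $\cH(J_i,m_i)$ has dimension at most $m$. Each $J_i$ has length $b\sim A/Q$, so $m_i/b\sim\mu\varphi(i/Q)/\int_0^1\varphi$. By (\ref{budget}), $\kappa(m_i/b)\ge[1-o(1)]/\varrho(i/Q)$, uniformly in $i$.

Given $V$, let $v=A^{-1}\log V$, and choose $i$ with $(i-1)/Q\le v\le i/Q$. Take $d\in\cD$ with $d\sim(1+2\delta)\varrho(v)d_V$. Lemma \ref{lem8} for $J_i$, with $a=\sqrt A/2$, and the uniform continuity of $\varrho$ give $\min(q(d),q(W))\ge(1+\delta)d_V$. Apply Lemma \ref{lem7} and let $\delta\to0$. \eop

\section{Proof of Theorem \ref{thm3}}

For both lower bounds, take consecutive elements $k<k'$ of $\cK$ of exact order $L/\sqrt{V_N}$. Then $k/k_1\to\infty$ and $k'/k\to r$. For any fixed $x>0$ there are integers $V\le V_N$, of order $\sqrt{V_N}$, with $d_V\sim xk$.

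\medskip
{\sc Proof of Theorem \ref{thm3}}(a). The number of sizes in $\cK$ not exceeding $\lceil2\gamma\rceil$ is $k_1+O(L)\le W$. The argument for (\ref{ARL}) therefore shows that $C_\gamma\le C$. Let $d$ be the least element of $\cK$ with $d\ge(1+\delta)d_V$, so that $d\le[r+o(1)](1+\delta)d_V$. Consecutive blocks of $d$ observations from time $\nu$ on are independent of one another and of $\{T_{SL}\ge\nu\}$. By Lemma \ref{lem6}, $D_N^{(V)}(T_{SL})\le d/(1-e^{-cL})$. Letting $\delta\to0$ gives $\limsup R_N(T_{SL})\le r$.

Under $P_\infty$ all scores have the same probability of reaching $C_\gamma$. This probability is at most $1/\gamma$, because the windows of size $1$ are independent trials and the ARL is $\gamma$. Take $\nu=1$ and $d_V\sim(1+\delta)k$. Before time $k'$ the rule computes at most $k'^2$ scores, all on windows of size at most $k$. For each of them the shift in $Z_{st}$ has squared length at most $\Delta^2Vk\le(2-\delta)L$. By (\ref{NP}), $P_{1,\cN}(T_{SL}<k')\le k'^2e^{-cL}\to0$. Hence $\liminf R_N(T_{SL})\ge r/(1+\delta)$, and we let $\delta\to0$. \eop

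{\sc Proof of Theorem \ref{thm3}}(b). Let $\cH$ be the span of $\one_j$ for $j\in\cK$, $j\le W$. Projection on $\cH$ averages a sequence between consecutive window sizes. So for any consecutive sizes $k<k'\le W$ and $k\le d\le k'$,
\begin{equation}\label{step}
q(d)=k+\frac{(d-k)^2}{k'-k}=\frac{2d}{1+\sqrt{k'/k}}+\frac{(d-\sqrt{kk'})^2}{k'-k}.
\end{equation}
For each $V$ choose $d\in\cD$ with $d\sim(1+2\delta)(1+\sqrt r)d_V/2$. By (\ref{step}), $q(d)\ge(1+\delta)d_V$. Also $q(W)\ge W/(2r)\ge(1+\delta)d_V$. The rule $T_\cH$ uses the windows $\cK$, and Lemma \ref{lem7} with $\delta\to0$ gives $\limsup R_N(T_\cH)\le(1+\sqrt r)/2$.

Conversely, let $T$ use the windows $\cK$, with $ARL(T)\ge\gamma$. Take $k,k'$ as at the start of this appendix, and take $V$ with $d_V\sim2\sqrt r\,k/(1+\sqrt r)$. In each stream, the filters that define $\Pi$ are constant between consecutive window sizes. Hence $q_\cN(d)\le q(d)$ for $d\le k'$.

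By (\ref{step}), $q$ is nondecreasing on $\{1,\dots,k'\}$, and $q(\lfloor xk\rfloor)/k\to1+(x-1)^2/(r-1)$ for $1<x<r$. This limit is strictly increasing in $x$, and at $x=\sqrt r$ it equals $\lim d_V/k$. So for each $x\in(1,\sqrt r)$ we have $\tau(\cN)\ge xk$ once $\delta$ is small enough. Lemma \ref{lem1} gives
\[
\liminf R_N(T)\ge\frac{x(1+\sqrt r)}{2\sqrt r},
\]
and letting $x\uparrow\sqrt r$ completes the proof. \eop

\begin{thebibliography}{99}
\bibitem{Chan17} H. P. Chan, ``Optimal sequential detection in multi-stream data,'' \emph{Ann. Statist.}, vol. 45, pp. 2736--2763, 2017.
\bibitem{CWS} Y. Chen, T. Wang and R. J. Samworth, ``High-dimensional, multiscale online changepoint detection,'' \emph{J. Roy. Statist. Soc. B}, vol. 84, pp. 234--266, 2022.
\bibitem{Fan} K. Fan, ``On a theorem of Weyl concerning eigenvalues of linear transformations I,'' \emph{Proc. Nat. Acad. Sci. USA}, vol. 35, pp. 652--655, 1949.
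\bibitem{FKG} C. M. Fortuin, P. W. Kasteleyn and J. Ginibre, ``Correlation inequalities on some partially ordered sets,'' \emph{Comm. Math. Phys.}, vol. 22, pp. 89--103, 1971.
\bibitem{GKX} T. Gong, A. Kipnis and Y. Xie, ``Higher-criticism for sparse multi-stream change-point detection,'' arXiv:2409.15597.
\bibitem{HTHW} D. Han, F. Tsung, X. Hu and K. Wang, ``CUSUM and EWMA multi-charts for detecting a range of mean shifts,'' \emph{Statist. Sinica}, vol. 17, pp. 1139--1164, 2007.
\bibitem{HHCC} S. Hu, J. Huang, H. Chen and H. P. Chan, ``Likelihood scores for sparse signal and change-point detection,'' arXiv:2105.07137.
\bibitem{Huang} J. Huang, ``Optimal sequential detection by sparsity likelihood,'' arXiv:2306.00343.
\bibitem{Ism} R. S. Ismagilov, ``On $n$-dimensional diameters of compacts in a Hilbert space,'' \emph{Funct. Anal. Appl.}, vol. 2, pp. 125--132, 1968.
\bibitem{KR} S. Karlin and Y. Rinott, ``Classes of orderings of measures and related correlation inequalities I,'' \emph{J. Multivariate Anal.}, vol. 10, pp. 467--498, 1980.
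\bibitem{Lai74} T. L. Lai, ``Control charts based on weighted sums,'' \emph{Ann. Statist.}, vol. 2, pp. 134--147, 1974.
\bibitem{Lai95} T. L. Lai, ``Sequential changepoint detection in quality control and dynamical systems,'' \emph{J. Roy. Statist. Soc. B}, vol. 57, pp. 613--658, 1995.
\bibitem{LY} P. Li and S.-T. Yau, ``On the Schr\"odinger equation and the eigenvalue problem,'' \emph{Comm. Math. Phys.}, vol. 88, pp. 309--318, 1983.
\bibitem{Mei10} Y. Mei, ``Efficient scalable schemes for monitoring a large number of data streams,'' \emph{Biometrika}, vol. 97, pp. 419--433, 2010.
\bibitem{Moen} P. A. J. Moen, ``A grid-based methodology for fast online changepoint detection,'' arXiv:2504.09573.
\bibitem{SW93} M. S. Srivastava and Y. Wu, ``Comparison of EWMA, CUSUM and Shiryayev--Roberts procedures for detecting a shift in the mean,'' \emph{Ann. Statist.}, vol. 21, pp. 645--670, 1993.
\bibitem{XS13} Y. Xie and D. Siegmund, ``Sequential multi-sensor change-point detection,'' \emph{Ann. Statist.}, vol. 41, pp. 670--692, 2013.
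\end{thebibliography}

\end{document}
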